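\documentclass[conference]{ieeeconf}
\usepackage{cite}
\let\proof\relax \let\endproof\relax
\usepackage{amsmath,amssymb,amsthm}
\let\labelindent\relax
\usepackage{enumitem}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\A}{\mathcal{A}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ROT}{\texttt{ROT}}
\DeclareMathOperator{\loss}{loss}
\DeclareMathOperator{\gain}{gain}
\DeclareMathOperator{\gap}{gap}

\title{\LARGE \bf The Price of Deterring a Deviant:\\ Uncoupled Welfare Maximization in Random Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
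Players who see only their own actions and utilities can learn to maximize welfare, but Shah and Marden recently showed that every algorithm which does so rewards a deviant player in some game. This work asks how much welfare must be given up to make that reward negligible in a typical game. First, for a large known number $N$ of players and noiseless utilities, we construct a completely uncoupled algorithm under which the players rotate among near-optimal action profiles. Take any game with distinct utilities and enough near-optimal profiles. For almost every way of dealing each profile's utilities to the players, the algorithm is nearly efficient, and no deviant or small coalition gains more than a prescribed amount, even with full knowledge of the game. Next, we find the optimal trade-off in games with a fixed number of actions per player and independent uniform utilities, where the optimal welfare is linear in $N$. For $N^{-1/2}\le\varepsilon=o(1)$, the least expected loss of total welfare compatible with an expected gain of at most $\varepsilon$ is $(1+o(1))\beta^{-1}\log(\varepsilon^{-2}\log N)$, for an explicit constant $\beta$. Our algorithm attains this value, and the lower bound holds even with unlimited communication and a trusted mediator. In such games, a vanishing fraction of the welfare suffices to deter strategic deviants, and communication does not reduce the price to first order.
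\end{abstract}

\section{Introduction}

The operator of a wind farm cares about total power, yet each turbine sets its own operating point and measures only its own output \cite{marden2013model}. Many distributed systems share this form. The objective is a sum of local performance measures, and nobody has a reliable model of how those measures depend on the joint decision.

Learning in games treats the subsystems as players and supplies them with \emph{completely uncoupled} algorithms, which use nothing but a player's own past actions and utilities. Such algorithms can find pure Nash equilibria \cite{babichenko2012}, efficient equilibria \cite{pradelski2012}, and action profiles that maximize \emph{welfare}, the sum of the utilities \cite{marden2014}. These guarantees presume that the players comply. Shah and Marden \cite{shah2026} show that compliance cannot be taken for granted: for every completely uncoupled welfare-maximizing algorithm, there is a game in which a single \emph{deviant} profits by running something else. They suggest that communication or coordination may be needed to repair this.

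Positive results on incentives in learning have relied on extra information or special structure. Examples are players who observe one another's utilities \cite{brafman2004}, common interests or dominance solvability \cite{brafman2004,schipper2015}, collision models \cite{boursier2020}, and mediated games in which each player has little effect on the others \cite{kearns2015}. The exponential mechanism \cite{mcsherry2007} limits the gain from misreporting to $\varepsilon$ without any structure, but its bound on the welfare loss in an $N$-player game is of order $N/\varepsilon$, which exceeds the welfare itself. On the negative side, Schipper \cite{schipper2015} shows that uncoupled learning of Nash equilibria is exploitable on average over games. Quantitative Gibbard--Satterthwaite theorems \cite{mossel2015} bound the frequency of manipulation in voting, but those bounds decay with the number of alternatives, which here is exponential in $N$.

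This work asks whether the conflict between efficiency and incentives is typical, and what it costs to resolve. Johnston et al.\ \cite{johnston2023} took a similar route around an impossibility theorem for convergence to Nash equilibria by studying games drawn at random. We also draw the game at random, but we let the deviant know the realized game and behave arbitrarily.

We first construct a completely uncoupled algorithm for players who know $N$ and observe their utilities without noise. In every generic game, its welfare is at least the average welfare of the best $O(\varepsilon^{-2}\log N)$ profiles, less a constant (for a fixed number of actions). Now take any game with distinct utilities, and at each profile deal the $N$ utilities to the players in random order. If $N\ge 30/\varepsilon$, then with probability at least $1-1/N$ no deviant gains more than $\varepsilon$ (Theorem~\ref{thm:shuffle}). The welfare function is arbitrary and unknown to the players, and the result extends to coalitions.

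We then determine the optimal trade-off when the utilities are independent and uniform (Theorem~\ref{thm:price}). For $N^{-1/2}\le\varepsilon=o(1)$, holding the expected gain to $\varepsilon$ costs
\[
(1+o(1))\,\beta^{-1}\log(\varepsilon^{-2}\log N)
\]
units of expected welfare, out of a total that is linear in $N$. Our algorithm pays this price, and no algorithm pays less, even if the players can communicate freely. In particular, exact welfare maximization leaves the average player an expected gain that is bounded away from zero. The fragility found in \cite{shah2026} is therefore present in random games, but it disappears once the players give up a little more than $\beta^{-1}\log\log N$ units of welfare.

The construction borrows several ideas. Linking many decisions relaxes incentive constraints \cite{jackson2007}. Here the linked decisions are the near-optimal profiles of one game, and the players need no prior. We also use the alignment of private and total utility behind Groves mechanisms \cite{groves1973}, the device of setting a few agents aside \cite{green1979}, and signaling through actions \cite{babichenko2012} backed by a grim trigger \cite{boursier2020}.

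\section{Model}

This section defines the games, the measures of efficiency and incentives, and two models of a typical game.

\subsection{Games}

A game $G$ has players $\N=\{1,\dots,N\}$, each with actions $\{1,\dots,m\}$, where $m\ge2$. The set $\A$ of action profiles has $M=m^N$ elements. Player $i$ has utility $U_i:\A\to[0,1)$. The welfare is $W=\sum_iU_i$, its maximum is $W^*$, and its $K$-th largest value is $W_{(K)}$. A \emph{lottery} is a probability distribution $\mu$ on $\A$, and $\ip{\mu}{w}=\sum_a\mu(a)w(a)$. Logarithms are natural unless marked otherwise.

\begin{definition}
A game is \emph{generic} if every $U_i$ is injective.
\end{definition}

\noindent Generic games are interdependent in the sense of \cite{marden2014}.

\subsection{Learning Algorithms}

The game is played at timesteps $t=1,2,\dots$, with simultaneous moves. A completely uncoupled learning algorithm $F$ maps a player's history $\{a_i(\tau),U_i(a(\tau))\}_{\tau<t}$ to a distribution over their next action.

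Our lower bound covers a much larger class. In a \emph{protocol}, each player may know the action sets and their own utility function, observe all past actions, and exchange arbitrary messages with the other players and with a trusted mediator. The one restriction is that only player $i$ has direct access to $U_i$. Every completely uncoupled algorithm is a protocol.

Fix a protocol, and let $U_i^T$ be player $i$'s expected average utility over the first $T$ timesteps when everyone follows it. Its \emph{loss} in $G$ is
\[
\loss(G)=\limsup_{T\to\infty}\Big(W^*-\sum_{i\in\N}U_i^T\Big).
\]
Now let a nonempty set $D\subset\N$ deviate while the other players, the \emph{followers}, comply. The deviants may know $G$, observe the entire past, and coordinate. They cannot foresee the followers' random choices. Writing $\tilde U_j^T$ for the resulting expected averages, their \emph{gain} is
\[
\gain_D(G)=\sup\ \limsup_{T\to\infty}\sum_{j\in D}\big(\tilde U_j^T-U_j^T\big),
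\]
where the supremum is over all their joint behaviors.\footnote{Protocols are assumed to be measurable in the utilities. If a gain is not a measurable function of a random game, its expectation is read as an outer expectation.} The following result motivates our question; our proofs do not use it.

\begin{theorem}[{\cite[Theorem 6]{shah2026}}]\label{thm:sm}
If a completely uncoupled algorithm leads the players only to welfare-maximizing profiles in every finite interdependent game, then in some such game a player strictly gains by switching to another completely uncoupled algorithm.
\end{theorem}

\subsection{Random Games}

\begin{definition}
Let $G_0$ be a game in which no number occurs as a utility at two different profiles. A \emph{shuffle} of $G_0$ is obtained by permuting the $N$ utilities at each profile among the players, uniformly at random and independently across profiles.
\end{definition}

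\noindent Every shuffle is generic and has the same welfare function as $G_0$.

In a \emph{uniform random game}, all $NM$ utilities are independent and uniform on $[0,1)$. Such a game has the same law as a shuffle of itself. Its welfare function is a random energy model \cite{derrida1981} and is governed by the following constants. For $\beta>0$, let
\[
Z=\int_0^1e^{\beta u}\,du,\quad p(u)=\frac{e^{\beta u}}{Z},\quad v=\int_0^1u\,p(u)\,du .
\]
The quantity $\beta v-\log Z$ increases from $0$ to $\infty$ with $\beta$. From now on, $\beta$ is the unique solution of
\begin{equation}\label{eq:beta}
\beta v-\log Z=\log m .
\end{equation}
By Lemma~\ref{lem:land} in the appendix, $\Ex W^*=vN-O(\log N)$ for fixed $m$.

\section{Results}

We first present the algorithm and a condition on the game under which it deters deviants. We then show that shuffles satisfy this condition, and finally that the algorithm is optimal in uniform random games.

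\subsection{The Rotation Algorithm}

Fix a coalition size $r\ge1$, a tolerance $\varepsilon\in(0,1]$ with $N\ge30r^2/\varepsilon$, and a welfare budget $H\in[0,\infty]$. Set
\begin{equation}\label{eq:params}
\delta=\frac{\varepsilon}{10r},\qquad K=\big\lceil160(r+3)\delta^{-2}\log(mN)\big\rceil .
\end{equation}
Then $N\ge3r/\delta$ and $K\le72N^2\log(mN)\le m^{N-r}$.

For $w:\A\to\mathbb{R}$, let $V(w)$ be the average of its $K$ largest values, and let $\gap(w)=\max w-V(w)$. The lottery $\mu[w]$ gives probability $1/K$ to each profile whose value exceeds the $K$-th largest, and divides the rest equally among the profiles whose value equals it. Call a lottery \emph{spread} if no profile has probability above $1/K$. Then $\mu[w]$ is spread, and
\begin{equation}\label{eq:top}
\ip{\nu}{w}\le V(w)=\ip{\mu[w]}{w}\quad\text{for every spread }\nu .
\end{equation}

A \emph{table} $R$ is a list of $N$ reports $R_i:\A\to[0,1)$. For $E\subseteq\N$, write $R_E=\sum_{i\in E}R_i$, $R_{-E}=R_{\N\setminus E}$, and $\mu_E=\mu[R_{-E}]$. When $|E|=r$, the \emph{score} of $E$ is
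\begin{equation}\label{eq:score}
s_E=\min_{C\subseteq\N\setminus E,\ |C|=r}\ip{\mu_E}{R_{-(E\cup C)}} .
\end{equation}
In words, we ignore $E$, choose the best spread lottery for everyone else, and add up what it gives them, leaving out the $r$ who fare best.

\vspace{0.2cm}
\noindent\textbf{Selection rule:} Given a table $R$:
\begin{itemize}
\item If $\gap(R_\N)>H$, output the uniform lottery on the maximizers of $R_\N$.
\item Otherwise, \emph{select} every set $E$ of size $r$ whose score is within $3r\delta$ of the highest score. Output the average of $\mu_E$ over the selected sets.
\end{itemize}
The rule treats players symmetrically and profiles symmetrically, and its output has rational probabilities.

Let $q=\lceil\log_2N\rceil$. The \emph{true table} consists of the utilities rounded down to multiples of $2^{-q}$. Each player carries out the rule in three stages.

\vspace{0.2cm}
\noindent\textbf{Exploration:} Play uniformly at random until $M$ distinct utility values have been observed. Give the $k$-th new value the label $k$, and record it as $u_i^k$, together with the action $a_i^k$ just played.

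\vspace{0.2cm}
\noindent\textbf{Signaling:} Encode $(a_i^k,\lfloor2^qu_i^k\rfloor)_{k\le M}$ as a binary \emph{message} of length $\ell=M(\lceil\log_2m\rceil+q)$. The messages are found by a prefix search, as in \cite{capetanakis1979}. The empty string is \emph{live}. For $n=1,\dots,\ell$, devote one timestep to each one-bit extension $y$ of each live string of length $n-1$, in lexicographic order:
\begin{itemize}
\item Play an action other than $a_i^1$ if $y$ is a prefix of the message, and play $a_i^1$ otherwise.
\item Declare $y$ live if the utility received differs from $u_i^1$.
\end{itemize}
Become \emph{discontent} if more than $N$ strings of some length are live, or if fewer than $N$ strings of length $\ell$ are live.

\vspace{0.2cm}
\noindent\textbf{Rotation:} Read a table from the utility fields of the $N$ live strings, and apply the selection rule. List the labels in increasing order, with the smallest integer multiplicities proportional to the output lottery, and cycle through this list. At label $k$, play $a_i^k$, and become discontent if the utility differs from $u_i^k$.

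\vspace{0.2cm}
A discontent player plays uniformly at random forever. We denote this algorithm by $\ROT(\varepsilon,r,H)$. It is completely uncoupled, is the same for all players, and uses no identifiers. Its incentive guarantee rests on the following condition.

\begin{definition}\label{def:balanced}
Let $R$ be the true table, and let $\bar u=V(R_\N)/N$. The game is \emph{balanced} if:
\begin{enumerate}[label=(B\arabic*)]
\item $|\ip{\mu_E}{R_j}-\bar u|\le\delta$ whenever $|E|\le r$ and $j\notin E$;
\item $|V(R_{-E})-V(R_{-E'})|\le r\delta$ whenever $|E|=|E'|=r$;
\item for every $D$ with $|D|\le r$, every $j\in D$, and every $a_D$, the average of $R_j(a_D,a_{-D})$ over $a_{-D}$ is at most $\bar u+\delta$.
\end{enumerate}
\end{definition}

\begin{proposition}\label{prop:rot}
Let $G$ be generic, let $N\ge30r^2/\varepsilon$, and let the prescribed algorithm be $\ROT(\varepsilon,r,H)$.
\begin{enumerate}[label=(\alph*)]
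\item $\loss(G)\le\min\{H,\gap(W)\}+r+2$.
\item If $G$ is balanced and $\gap(W)\le H-2r-1$, then $\gain_D(G)\le\varepsilon$ for every $D$ with $|D|\le r$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:rot}. The idea is easiest to see for one deviant $j$. The score of $\{j\}$ does not involve $j$'s report, so it is a floor that $j$ cannot lower. If another set $\{e\}$ is selected, its lottery must give the players other than $e$ and $j$ nearly that much in total. By \eqref{eq:top}, it cannot give those players and $j$ together more than $V(R_{-\{e\}})$, measured in true utilities. In a balanced game, the difference is about $\bar u$, which is what $j$ receives by complying. The followers never need to identify the deviant.

\subsection{Deterrence in Almost Every Game}

Balance involves only averages over at least $K$ profiles. These averages concentrate, whatever the welfare function.

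\begin{proposition}\label{prop:balanced}
If $N\ge30r^2/\varepsilon$, a shuffle is balanced with probability at least $1-1/N$.
\end{proposition}

\noindent The proof is in Appendix~\ref{app:balanced}. It gives our first main result.

\begin{theorem}\label{thm:shuffle}
Let $N\ge30r^2/\varepsilon$. Let $G_0$ be any game in which no number occurs as a utility at two different profiles, and let $H\ge\gap(W)+2r+1$; the choice $H=\infty$ always qualifies. If $G$ is a shuffle of $G_0$, then under $\ROT(\varepsilon,r,H)$:
\begin{enumerate}[label=(\alph*)]
\item the long-run welfare is at least $V(W)-r-2$, where $V(W)$ is the average welfare of the best $K=O(r^3\varepsilon^{-2}\log(mN))$ profiles;
\item with probability at least $1-1/N$, no set of at most $r$ deviants gains more than $\varepsilon$ in total.
\end{enumerate}
\end{theorem}

\begin{proof}
Every shuffle is generic and has welfare function $W$. Part (a) follows from Proposition~\ref{prop:rot}(a). Part (b) follows from Propositions~\ref{prop:rot}(b) and~\ref{prop:balanced}.
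\end{proof}

\begin{example}[Common and Private Effects]
Let $U_i(a)=\Phi(a)+\xi_i(a)$. Here $\Phi$ is an arbitrary system-wide effect, the terms $\xi_i(a)$ are independent with a continuous law that may depend on $a$ but not on $i$, and the sums lie in $[0,1)$. This game has the same law as a shuffle of itself. Theorem~\ref{thm:shuffle} therefore applies with $H=\infty$, although the players know neither $\Phi$ nor the laws of the private terms.
\end{example}

\begin{example}[An Isolated Optimum]
The benchmark $V(W)$ cannot be replaced by $W^*$. Let one profile $a^\circ$ give $0.9$ to half of the players and $0$ to the rest, and let all other utilities be distinct numbers in $[0.24,0.26]$. In any shuffle, a protocol with loss at most $0.01N$ plays $a^\circ$ at least $94\%$ of the time. A player who receives $0$ there can secure $0.24$ by avoiding their action in $a^\circ$, and so gains more than $0.2$.
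\end{example}

\subsection{The Price of Deterrence}

In a uniform random game, the $K$-th best profile falls short of the best by about $\beta^{-1}\log K$. The rotation algorithm thus loses about
\begin{equation}\label{eq:L}
L_N=\beta^{-1}\log\big(\varepsilon^{-2}\log N\big).
\end{equation}
The next result shows that no protocol loses less. In this subsection, $m$ is fixed, $N\to\infty$, and $\varepsilon$ and the protocol may depend on $N$.

\begin{proposition}\label{prop:lower}
Let $G$ be a uniform random game, and let $N^{-1/2}\le\varepsilon=o(1)$. Every protocol with
\[
\frac1N\sum_{j\in\N}\Ex\gain_{\{j\}}(G)\le\varepsilon
\]
satisfies $\Ex\loss(G)\ge(1-o(1))L_N$.
\end{proposition}

The proof, in Appendix~\ref{app:lower}, has a deviant exaggerate their likes and dislikes on a fraction of order $\varepsilon$ of the best profiles. This tilts play toward the profiles they like. If play is confined to far fewer than $\varepsilon^{-2}\log N$ profiles, many honest players show the same pattern by chance, and the protocol cannot single the deviant out. When the protocol is completely uncoupled, so is this deviation: the deviant applies a fixed, game-dependent map to each utility before passing it to the algorithm.

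\begin{theorem}\label{thm:price}
Fix $m\ge2$ and $r\ge1$, let $N^{-1/2}\le\varepsilon=o(1)$, and let $G$ be a uniform random game. The infimum of $\Ex\loss(G)$ over all protocols with
\begin{equation}\label{eq:ic}
\Ex\max_{1\le|D|\le r}\gain_D(G)\le\varepsilon
\end{equation}
is $(1+o(1))L_N$. For large $N$, the completely uncoupled algorithm $\ROT(\varepsilon/2,\,r,\,2L_N-r-2)$ satisfies \eqref{eq:ic}, and:
\begin{enumerate}[label=(\alph*)]
\item its expected loss is at most $L_N+O(1)$;
\item its loss is at most $2L_N$ in every generic game;
\item with probability $1-O(\varepsilon^2)$, no set of at most $r$ deviants gains more than $\varepsilon/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
The lower bound is Proposition~\ref{prop:lower}. For the upper bound, write $H=2L_N-r-2$. For large $N$ we have $N\ge60r^2/\varepsilon$, so the algorithm is defined. By \eqref{eq:params}, $\beta^{-1}\log K=L_N+O(1)$.

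Part (b) follows from Proposition~\ref{prop:rot}(a). The same proposition gives $\loss(G)\le W^*-W_{(K)}+r+2$ almost surely, so Lemma~\ref{lem:land}(iii) gives (a).

For (c), let $w_N$ be as in Lemma~\ref{lem:land}. Outside an event of probability at most $e^{-K/4}\le1/N$,
\[
\gap(W)\le W^*-w_N+\beta^{-1}\log(4K).
\]
The right side exceeds $H-2r-1$ only if $W^*\ge w_N+L_N-O(1)$. By Lemma~\ref{lem:land}(ii), this has probability $O(e^{-\beta L_N})=O(\varepsilon^2)$. Since $G$ has the law of a shuffle of itself and $1/N\le\varepsilon^2$, Theorem~\ref{thm:shuffle} gives (c). No gain exceeds $r$, so (c) implies \eqref{eq:ic} for large $N$.
\end{proof}

\begin{example}[Binary Actions]
For $m=2$, equation \eqref{eq:beta} gives $\beta\approx5.26$ and $v\approx0.815$, so the optimal welfare is about $0.815N$. Asymptotically, an expected gain of $1/\log\log N$ costs about $0.19\log\log N$ units of welfare, and an expected gain of $N^{-1/2}$ costs about $0.19\log N$.
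\end{example}

The proof of Proposition~\ref{prop:lower} applies along any subsequence of values of $N$. So if the expected loss stays below $(1-\eta)\beta^{-1}\log\log N$ for a fixed $\eta>0$, the average player's expected gain is bounded away from zero for large $N$. This includes every protocol with zero loss, and it is an average-case counterpart of Theorem~\ref{thm:sm}. With an expected loss of $(1+\eta)\beta^{-1}\log\log N$, Theorem~\ref{thm:price} makes even the largest expected gain tend to zero.

\section{Conclusion}

Exact welfare maximization invites deviation in random games, as it does in the examples of \cite{shah2026}. A small concession removes almost all of the incentive. Players who rotate among near-optimal profiles, and who compare each lottery with those obtained by ignoring a few reports, leave a deviant almost nothing to gain in almost every shuffle of a game. In uniform random games, and for $N^{-1/2}\le\varepsilon=o(1)$, the resulting loss is optimal to first order, even among protocols with unrestricted communication.

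The results have limits. The algorithm needs the number of players, a common starting time, and exact utility observations, and it visits all $m^N$ profiles before it settles. It deters deviants who care about their own utility, but a faulty or spiteful player can still make everyone discontent. Shuffles also make the players statistically alike, and they do not capture local interactions such as wakes in a wind farm. The price of deterrence in random games on sparse networks remains open, as does the exact price for $\varepsilon$ far below $N^{-1/2}$.

\appendix

\subsection{The Best Profiles of a Random Game}\label{app:prelim}

The first lemma shows that an average over the best $K$ profiles concentrates, however many profiles compete.

\begin{lemma}\label{lem:conc}
Let $(X_a,Y_a)$, $a\in\A$, be independent pairs taking finitely many values, with $Y_a\in[0,1]$, and let $K\le M$. There is a number $c$, depending only on $K$ and the laws of the pairs, such that for $t\in(0,1]$,
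\[
\Prob\big(|\ip{\mu[X]}{Y}-c|>t\big)\le4e^{-Kt^2/10}.
\]
\end{lemma}

\begin{proof}
A \emph{cutoff} is a function $h(x)=\one[x>\theta]+\alpha\one[x=\theta]$ with $\alpha\in[0,1]$. Of any two cutoffs, one dominates the other pointwise. Choose a deterministic cutoff $h$ with $\Ex\sum_ah(X_a)=K$. By definition, $K\mu[X](a)=h'(X_a)$ for a random cutoff $h'$ with $\sum_ah'(X_a)=K$. Since $h'-h$ has constant sign,
\[
\Big|K\ip{\mu[X]}{Y}-\sum_ah(X_a)Y_a\Big|\le\Big|K-\sum_ah(X_a)\Big| .
\]
Both sums have independent terms in $[0,1]$ and mean at most $K$. By Bernstein's inequality, each differs from its mean by more than $Kt/2$ with probability at most $2e^{-Kt^2/10}$. Take $c=K^{-1}\Ex\sum_ah(X_a)Y_a$.
\end{proof}

The second lemma collects standard estimates for uniform random games with $m$ fixed. Let $\sigma^2$ be the variance of the density $p$, let $f_n$ be the density of a sum of $n$ independent uniform variables, and set
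\[
w_N=Nv-\beta^{-1}\log\big(\beta\sigma\sqrt{2\pi N}\big).
\]

\begin{lemma}\label{lem:land}
The following hold for large $N$.
\begin{enumerate}[label=(\roman*)]
\item Uniformly for $n\in\{N-2,N\}$ and $|w-Nv|\le\log^2N+2$,
\[
f_n(w)=\frac{Z^ne^{-\beta w}}{\sigma\sqrt{2\pi N}}\Big(1+O\Big(\frac{\log^4N}{N}\Big)\Big).
\]
\item We have $\Ex W^*\le Nv$ and $M\Prob(W(a)\ge Nv+x)\le e^{-\beta x}$. Uniformly for $|x|\le\frac12\log^2N$,
\[
M\Prob(W(a)\ge w_N-x)=(1+o(1))e^{\beta x}.
\]
\item We have $\Ex(W^*-w_N)_+=O(1)$. Uniformly for $1\le K\le N^3$,
\begin{gather*}
\Ex\big(w_N-\beta^{-1}\log K-W_{(K)}\big)_+=O(1),\\
\Prob\big(W_{(K)}<w_N-\beta^{-1}\log(4K)\big)\le e^{-K/4}.
\end{gather*}
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $f_n(w)=Z^ne^{-\beta w}g_n(w)$, where $g_n$ is the density of a sum of $n$ independent draws from $p$. As $p$ is bounded and has bounded support, the Edgeworth expansion \cite[XVI.2, Theorem 2]{feller1971} applies. It states that, for a constant $\alpha$ and uniformly in $y$, the standardized sum has density
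\[
(2\pi)^{-1/2}e^{-y^2/2}\big(1+\alpha(y^3-3y)/\sqrt n\big)+O(1/n).
\]
Substitute $y=O(\log^2N/\sqrt N)$.

(ii) By \eqref{eq:beta}, $\Ex\sum_ae^{\beta(W(a)-Nv)}=1$. Jensen's and Markov's inequalities give the first two claims. By (i), $Mf_N(w)=(1+o(1))\beta e^{-\beta(w-w_N)}$ on the stated range. Integrate this up to $Nv+\log^2N$. The remaining tail contributes at most $e^{-\beta\log^2N}$.

(iii) By (ii), $\Prob(W^*\ge w_N+y)\le2e^{-\beta y}$ for $0\le y\le\frac14\log^2N$. For $\beta^{-1}\log4\le y\le\frac14\log^2N$, the number of profiles with welfare at least $w_N-\beta^{-1}\log K-y$ is binomial with mean at least $Ke^{\beta y}/2\ge2K$. By the Chernoff bound, it is less than $K$ with probability at most $\exp(-Ke^{\beta y}/16)$. Taking $y=\beta^{-1}\log4$ gives the last claim. Integrating the two tail bounds gives the expectations. Values of $y$ above $\frac14\log^2N$ contribute $o(1)$, since welfare lies in $[0,N]$.
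\end{proof}

\subsection{Proof of Proposition~\ref{prop:rot}}\label{app:rot}

Let $R$ be the true table. Then $R_i\le U_i\le R_i+1/N$, so $R_\N\le W\le R_\N+1$ and $\gap(R_\N)\le\gap(W)+1$.

\vspace{0.2cm}
\noindent\textbf{The followers agree.} Let a set $D$ of at most $r$ players, possibly empty, behave arbitrarily. Since $G$ is generic, a follower sees a new utility value exactly when a new profile is played. So the followers finish exploring together, if at all, and label $k$ denotes the same profile $a^k$ for all of them. Their messages are distinct, because any two players take different actions in some profile.

During signaling, a follower declares a string live exactly when the profile played differs from $a^1$. So the followers agree on the live strings. Every prefix of a follower's message is declared live when tested, since that follower departs from $a^1$. During rotation, a follower becomes discontent exactly when the profile played differs from the scheduled one. The followers are therefore always in the same stage, and they become discontent together.

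If rotation begins, the $N$ live strings consist of the followers' messages and $|D|$ others. Assign the latter to the members of $D$ in any order. By the symmetry of the selection rule, the scheduled lottery is its output on a table $R'$ with $R'_i=R_i$ for all $i\notin D$. If $D$ is empty, rotation begins almost surely and never ends, and $R'=R$.

\vspace{0.2cm}
\noindent\textbf{Part (a).} If $\gap(R_\N)>H$, the players maximize $R_\N$ and lose at most $1$. Otherwise, every set $E$ of size $r$ satisfies
\begin{equation}\label{eq:drop}
\ip{\mu_E}{W}\ge V(R_{-E})\ge V(R_\N)-r .
\end{equation}
The loss is then at most $1+\gap(R_\N)+r$, and $\gap(R_\N)\le\min\{H,\gap(W)+1\}$.

\vspace{0.2cm}
\noindent\textbf{Part (b).} Changing $r$ reports changes $\gap(R_\N)$ by at most $2r$. So the second case of the selection rule applies to $R$ and to every table $R'$ as above.

\vspace{0.1cm}
\noindent\emph{Complying.} By \eqref{eq:score} and (B1), the true scores satisfy
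\begin{equation}\label{eq:truescore}
|s_E-V(R_{-E})+r\bar u|\le r\delta .
\end{equation}
By (B2), any two differ by at most $3r\delta$, so all sets of size $r$ are selected. Each player belongs to a fraction $r/N\le\delta$ of them. By (B1), each player's long-run utility is at least $\bar u-2\delta$.

\vspace{0.1cm}
\noindent\emph{False reports.} Let $E$ be selected under $R'$, with score $s'_E$ and lottery $\nu=\mu[R'_{-E}]$. We claim that
\begin{equation}\label{eq:claim}
\ip{\nu}{R_D}\le|D|\bar u+7r\delta .
\end{equation}
Choose $E_0\supseteq D$ of size $r$. Its score is the same under $R'$ and $R$. The selection rule, \eqref{eq:truescore}, and (B2) give
\begin{equation}\label{eq:floor}
s'_E\ge s_{E_0}-3r\delta\ge V(R_{-E})-r\bar u-5r\delta .
\end{equation}
Among the players outside $D\cup E$, let $P$ consist of the $r-|D\setminus E|$ with the largest values of $\ip{\nu}{R_i}$, and let $J$ consist of the remaining $N-2r$. The players in $J$ report truthfully. Taking $C=(D\setminus E)\cup P$ in \eqref{eq:score} therefore gives
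\begin{equation}\label{eq:J}
\ip{\nu}{R_J}\ge s'_E .
\end{equation}
By \eqref{eq:drop} and \eqref{eq:floor}, $s'_E\ge(N-2r)\bar u-2r$. Since $N-2r\ge2r/\delta$, the average of $\ip{\nu}{R_i}$ over $J$ is at least $\bar u-\delta$. By the choice of $P$,
\begin{equation}\label{eq:P}
\ip{\nu}{R_P}\ge|P|\bar u-r\delta .
\end{equation}
Let $E_1=E\setminus D$. Its complement is the disjoint union of $D$, $P$, and $J$. Using \eqref{eq:top} twice and then (B1),
\begin{align*}
\ip{\nu}{R_D+R_P+R_J}&\le\ip{\mu_{E_1}}{R_{-E}+R_{E\cap D}}\\
&\le V(R_{-E})+|E\cap D|\bar u+r\delta .
\end{align*}
Subtract \eqref{eq:J} and \eqref{eq:P}, and apply \eqref{eq:floor}. Since $|E\cap D|+r-|P|=|D|$, this proves \eqref{eq:claim}. The output lottery is an average of such lotteries $\nu$, so it obeys the same bound.

\vspace{0.1cm}
\noindent\emph{Arbitrary behavior.} Rounding changes the deviants' total utility by at most $r/N\le r\delta$. Let $\Gamma=|D|\bar u+8r\delta$. The past determines whether the followers are exploring or discontent. At such a timestep they play uniformly at random, so by (B3) the deviants' conditional expected total utility is at most $\Gamma$. By \eqref{eq:claim}, their average total utility over each cycle of the rotation that is completed as scheduled is also at most $\Gamma$.

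The remaining timesteps belong to the signaling stage, which lasts at most $2N\ell$ steps, or to one unfinished cycle. There are finitely many tables, so cycle lengths are bounded. Hence $\sum_{j\in D}\tilde U_j^T\le\Gamma+O(1/T)$. Complying gives the deviants at least $|D|\bar u-2r\delta$ in the limit, so their gain is at most $10r\delta=\varepsilon$. \hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:balanced}}\label{app:balanced}

In a shuffle, the vectors $(R_i(a))_{i\in\N}$ are independent across profiles and exchangeable across players. The function $w=R_\N$ and the number $\bar u$ are deterministic. Let $\zeta=e^{-K\delta^2/160}$, so that $\zeta\le(mN)^{-r-3}$.

\vspace{0.1cm}
\noindent\emph{Condition (B1).} For $|E|\le r$ and $j\notin E$, apply Lemma~\ref{lem:conc} with $X=R_{-E}$, $Y=R_j$, and $t=\delta/4$. By exchangeability, the number $c$ depends only on $|E|$. There are at most $2N^{r+1}$ pairs $(E,j)$. So, outside an event of probability at most $8N^{r+1}\zeta$, every $\ip{\mu_E}{R_j}$ is within $\delta/2$ of its average over $j\notin E$. That average is $V(R_{-E})/(N-|E|)$. Since $N\bar u-|E|\le V(R_{-E})\le N\bar u$, it is within $r/(N-r)\le\delta/2$ of $\bar u$.

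\vspace{0.1cm}
\noindent\emph{Condition (B2).} Let $|E|=r$ and $X=R_{-E}$, so that $w-r\le X\le w$. If $\theta$ is the $K$-th largest value of $w$, then that of $X$ lies in $[\theta-r,\theta]$. Define
\[
d_a=\begin{cases}w(a)-r&\text{if }w(a)>\theta+r,\\ \theta-r&\text{otherwise.}\end{cases}
\]
Profiles of the first kind always have probability $1/K$ under $\mu[X]$, so $\ip{\mu[X]}{d}$ is deterministic and does not depend on $E$. Let $Y_a=(X_a-d_a)_+/(2r)\in[0,1]$. Since $X_a\ge d_a$ on the support of $\mu[X]$,
\[
V(X)=\ip{\mu[X]}{d}+2r\ip{\mu[X]}{Y}.
\]
Apply Lemma~\ref{lem:conc} with $t=\delta/4$. Outside an event of probability at most $4N^r\zeta$, every $V(R_{-E})$ is within $r\delta/2$ of one common number.

\vspace{0.1cm}
\noindent\emph{Condition (B3).} Each average involves $m^{N-|D|}\ge K$ independent terms in $[0,1]$. Its mean is the corresponding average of $w/N$, which is at most $\bar u$ by \eqref{eq:top}. By Hoeffding's inequality, it exceeds $\bar u+\delta$ with probability at most $e^{-2K\delta^2}\le\zeta$. There are at most $(mN)^{r+1}$ triples $(D,j,a_D)$.

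The total failure probability is at most $13(mN)^{r+1}\zeta\le1/N$. \hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

Fix $\eta\in(0,\frac12)$. Replacing $\varepsilon$ by $\max\{\varepsilon,N^{\eta-1/2}\}$ preserves the hypothesis and multiplies $L_N$ by a factor of at least $1-2\eta$. So assume $\varepsilon\ge N^{\eta-1/2}$. We may also assume $\Ex\loss(G)\le L_N$. We will show that $\Ex\loss(G)\ge(1-\eta)L_N-O(1)$, with constants depending only on $m$ and $\eta$. This suffices, because $\eta$ is arbitrary and $L_N\to\infty$.

Let $I_k=[\frac{k-1}4,\frac k4)$ for $k=1,\dots,4$, let $\rho=e^{-\beta/4}$, and let $c=\frac14\int_{I_2}p$. Choose a constant $B$ and an integer $n$ such that
\begin{equation}\label{eq:Bn}
\frac{3}{Bc(1-\rho)}+\rho^n\le\eta .
\end{equation}
Set $\kappa=B\varepsilon$, which is at most $\frac12$ for large $N$, and define
\[
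\theta_k=w_N-\frac1\beta\log\frac{\eta\log N}{2\kappa^2}+\frac k4,\qquad k=0,\dots,n .
\]
Then $w_N-\theta_k=L_N+O(1)$, and Lemma~\ref{lem:land}(ii) gives
\begin{equation}\label{eq:window}
\kappa^2M\,\Prob(W(a)\ge\theta_0)\le\eta\log N .
\end{equation}

\vspace{0.2cm}
\noindent\textbf{The deviation.} Fix $\theta\in\{\theta_1,\dots,\theta_n\}$. Player $j$ forms a false utility function $U'_j$ by treating each profile independently:
\begin{itemize}
\item If $U_j(a)\in I_2$ and $W(a)\ge\theta$, subtract $\frac14$ with probability $\kappa$.
\item If $U_j(a)\in I_3$ and $W(a)\ge\theta-\frac14$, add $\frac14$ with probability $\kappa\rho^2$.
\end{itemize}
All other values are unchanged. Player $j$ then follows the protocol as if their utility function were $U'_j$.

Let $\mu^T(U)$ be the expected empirical distribution of the first $T$ profiles when everyone complies in the game with utilities $U$. The deviation produces $\mu^T(U'_j,U_{-j})$. For each $N$, the reverse Fatou lemma provides a horizon $T$ such that $\mu=\mu^T$ satisfies
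\begin{gather}
\Ex\big[W^*-\ip{\mu(U)}{W}\big]\le\Ex\loss(G)+1,\label{eq:horizon1}\\
\frac1N\sum_j\Ex\ip{\mu(U'_j,U_{-j})-\mu(U)}{U_j}\le2\varepsilon\label{eq:horizon2}
\end{gather}
for all $n$ choices of $\theta$. Write $\mu_a$ for the probability of $a$ under $\mu(U)$, and let
\[
S(x)=\Ex\sum_a\mu_a\one[W(a)\ge x]
\]
be the expected share of time spent at welfare $x$ or above. Our aim is to show that $S(\theta_n)\le\eta$.

\vspace{0.2cm}
\noindent\textbf{A change of measure.} Condition on $U_{-j}$, and fix a profile. Let $z$ be the value of $U'_j$ there, and let $w$ be the welfare computed with $z$. Put $\chi_1=\one[w\ge\theta]$ and $\chi_2=\one[w\ge\theta-\frac14]$. Let $\lambda(w,z)$ be the conditional density of $z$. Let $\phi(w,z)$ be this density multiplied by the conditional mean of the true utility given $z$. From the definition of the deviation:
\[
\begin{array}{c|c|c}
 &\lambda(w,z)&\phi(w,z)\\\hline
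z\in I_1&1+\kappa\chi_2&z+\kappa\chi_2(z+\tfrac14)\\
z\in I_2&1-\kappa\chi_1&z-\kappa\chi_1z\\
z\in I_3&1-\kappa\rho^2\chi_2&z-\kappa\rho^2\chi_2z\\
z\in I_4&1+\kappa\rho^2\chi_1&z+\kappa\rho^2\chi_1(z-\tfrac14)
\end{array}
\]
Since $\rho\,p(z+\frac14)=p(z)$, for each fixed $w$ we have
\begin{gather}
\int_0^1\lambda(w,z)p(z)\,dz=1,\label{eq:lam}\\
b(w):=\int_0^1\phi(w,z)p(z)\,dz=v+\kappa c(\chi_1-\rho\chi_2).\label{eq:b}
\end{gather}
As $0\le\phi\le\lambda\le2$, we have $b(w)\in[0,1]$. The function $\phi(w,\cdot)-b(w)\lambda(w,\cdot)$ thus takes values in $[-2,2]$ and has mean zero under $p$. It depends on $w$ only through $\chi=(\chi_1,\chi_2)$, which has three possible values. Denote it by $\psi_\chi$.

Define the following functions of $U$:
\[
\Lambda_j=\prod_{a\in\A}\lambda(W(a),U_j(a)),\qquad\bar\Lambda=\frac1N\sum_j\Lambda_j .
\]
Let $\Lambda_j^a$ be the product $\Lambda_j$ with the factor for $a$ omitted. Given $U_{-j}$, the pairs $(U_j(a),U'_j(a))$ are independent across profiles, so
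\[
\Ex\ip{\mu(U'_j,U_{-j})}{U_j}=\Ex\sum_a\mu_a\Lambda_j^a\,\phi(W(a),U_j(a)).
\]
The average of this over $j$ equals
\begin{equation}\label{eq:decomp}
\Ex\sum_a\mu_a\,b(W(a))\bar\Lambda+\Ex\sum_a\mu_a\,e_a,
\end{equation}
where $e_a=\frac1N\sum_j\Lambda_j^a\psi_{\chi(a)}(U_j(a))$ and $\chi(a)$ is the value of $\chi$ at $w=W(a)$. We show next that $\bar\Lambda$ is close to $1$ and that the second term is small.

\vspace{0.2cm}
\noindent\textbf{The deviation cannot be detected.} Fix a profile, and write $\lambda_j=\lambda(W(a),U_j(a))$. Then $\Ex\lambda_j=1$, because $\lambda$ is a conditional density. Also $|\lambda_j-1|\le\kappa\one[W(a)\ge\theta_0]$. By independence across profiles and \eqref{eq:window},
\begin{equation}\label{eq:second}
\Ex\Lambda_j^2=\big(1+\Ex(\lambda_j-1)^2\big)^M\le N^\eta .
\end{equation}
The triple $(W(a),U_1(a),U_2(a))$ has density $f_{N-2}(w-z_1-z_2)$. For $\theta_0\le w\le Nv+\log^2N$, Lemma~\ref{lem:land}(i) shows that this equals
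\[
f_N(w)\,p(z_1)\,p(z_2)\big(1+O(\log^4N/N)\big).
\]
By \eqref{eq:lam}, the leading term contributes nothing to $\gamma=\Ex(\lambda_1-1)(\lambda_2-1)$. Bounding the error term with \eqref{eq:window}, and the range $w>Nv+\log^2N$ with Lemma~\ref{lem:land}(ii), gives $M|\gamma|=O(\log^5N/N)$. Hence $\Ex\Lambda_1\Lambda_2=(1+\gamma)^M=1+O(\log^5N/N)$. Together with \eqref{eq:second} and $\Ex\Lambda_j=1$, this bounds the variance of $\bar\Lambda$ by $O(N^{\eta-1})$. Therefore
\begin{equation}\label{eq:undetected}
\Ex|\bar\Lambda-1|=O\big(N^{(\eta-1)/2}\big)=o(\varepsilon).
\end{equation}

\vspace{0.2cm}
\noindent\textbf{Suspects cannot be punished cheaply.} The protocol might seek profiles that are bad for the players with large $\Lambda_j$. We bound this effect in terms of the welfare it costs, by an exponential-moment argument of the kind used for selection bias in \cite{russo2016}. Let $\|\Lambda^a\|$ and $\|\Lambda\|$ be the Euclidean norms of $(\Lambda_j^a)_j$ and $(\Lambda_j)_j$, and set
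\begin{gather*}
Y_\chi(a)=\frac1{\|\Lambda^a\|}\sum_j\Lambda_j^a\,\psi_\chi(U_j(a)),\\
\Xi=\sum_{a,\chi}\exp\Big(\beta(W(a)-Nv)+\frac{Y_\chi(a)^2}{16}\Big).
\end{gather*}
By \eqref{eq:beta}, $Me^{\beta(W(a)-Nv)}$ is the likelihood ratio of the law under which the utilities at $a$ are independent with density $p$ and all other utilities are unchanged. The weights $\Lambda_j^a$ do not involve the utilities at $a$. Under this law, Hoeffding's lemma therefore bounds the mean of $e^{tY_\chi(a)}$ by $e^{2t^2}$. Taking $t=g/\sqrt8$ and averaging over a standard normal $g$ bounds the mean of $e^{Y_\chi(a)^2/16}$ by $\sqrt2$. Thus $\Ex\,\Xi\le3\sqrt2$.

For every $a$ and $\chi$, we have $Y_\chi(a)^2\le16(\log\Xi+\beta(Nv-W(a)))$. By Jensen's inequality,
\[
\Ex\sum_a\mu_aY_{\chi(a)}(a)^2\le16\big(2+\beta(Nv-\Ex\ip{\mu(U)}{W})\big).
\]
The right side is $O(\log N)$, by \eqref{eq:horizon1}, the assumption $\Ex\loss(G)\le L_N$, and Lemma~\ref{lem:land}(iii) with $K=1$. Since $\lambda\ge\frac12$, we have $|e_a|\le2\|\Lambda\|\,|Y_{\chi(a)}(a)|/N$. The Cauchy--Schwarz inequality and \eqref{eq:second} now give
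\begin{equation}\label{eq:unpunished}
\Ex\sum_a\mu_a|e_a|=O\big(N^{(\eta-1)/2}\sqrt{\log N}\big)=o(\varepsilon).
\end{equation}

\vspace{0.2cm}
\noindent\textbf{Conclusion.} By \eqref{eq:b}, \eqref{eq:undetected}, and \eqref{eq:unpunished}, the average utility \eqref{eq:decomp} from deviating is at least
\[
v+\kappa c\big(S(\theta)-\rho S(\theta-\tfrac14)\big)-o(\varepsilon).
\]
The average utility from complying is at most $\Ex W^*/N\le v$. So \eqref{eq:horizon2} implies that, for large $N$,
\[
S(\theta_k)\le\frac3{Bc}+\rho S(\theta_{k-1}),\qquad k=1,\dots,n .
\]
Iterating from $S(\theta_0)\le1$ and using \eqref{eq:Bn} gives $S(\theta_n)\le\eta$. Finally,
\begin{align*}
\Ex\big[W^*-\ip{\mu(U)}{W}\big]&\ge\Ex\Big[(W^*-\theta_n)\sum_{a:\,W(a)<\theta_n}\mu_a\Big]\\
&\ge(1-\eta)(w_N-\theta_n)-\Ex(w_N-W^*)_+ .
\end{align*}
By Lemma~\ref{lem:land}(iii) and \eqref{eq:horizon1}, $\Ex\loss(G)\ge(1-\eta)L_N-O(1)$. \hfill$\blacksquare$

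\begin{thebibliography}{99}

\bibitem{marden2013model} J. R. Marden, S. D. Ruben, and L. Y. Pao, ``A model-free approach to wind farm control using game theoretic methods,'' \emph{IEEE Trans. Control Syst. Technol.}, vol. 21, no. 4, pp. 1207--1214, 2013.

\bibitem{babichenko2012} Y. Babichenko, ``Completely uncoupled dynamics and Nash equilibria,'' \emph{Games Econ. Behav.}, vol. 76, no. 1, pp. 1--14, 2012.

\bibitem{pradelski2012} B. S. R. Pradelski and H. P. Young, ``Learning efficient Nash equilibria in distributed systems,'' \emph{Games Econ. Behav.}, vol. 75, no. 2, pp. 882--897, 2012.

\bibitem{marden2014} J. R. Marden, H. P. Young, and L. Y. Pao, ``Achieving Pareto optimality through distributed learning,'' \emph{SIAM J. Control Optim.}, vol. 52, no. 5, pp. 2753--2770, 2014.

\bibitem{shah2026} V. Shah and J. R. Marden, ``On the fragility of efficiency: Uncoupled learning with a deviant,'' arXiv:2610.06548, 2026.

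\bibitem{brafman2004} R. I. Brafman and M. Tennenholtz, ``Efficient learning equilibrium,'' \emph{Artificial Intelligence}, vol. 159, pp. 27--47, 2004.

\bibitem{schipper2015} B. C. Schipper, ``Strategic teaching and learning in games,'' arXiv:1504.06341, 2015.

\bibitem{boursier2020} E. Boursier and V. Perchet, ``Selfish robustness and equilibria in multi-player bandits,'' arXiv:2002.01197, 2020.

\bibitem{kearns2015} M. Kearns, M. M. Pai, R. Rogers, A. Roth, and J. Ullman, ``Robust mediators in large games,'' arXiv:1512.02698, 2015.

\bibitem{mcsherry2007} F. McSherry and K. Talwar, ``Mechanism design via differential privacy,'' in \emph{Proc. IEEE FOCS}, 2007, pp. 94--103.

\bibitem{mossel2015} E. Mossel and M. Z. R\'acz, ``A quantitative Gibbard--Satterthwaite theorem without neutrality,'' \emph{Combinatorica}, vol. 35, no. 3, pp. 317--387, 2015.

\bibitem{johnston2023} T. Johnston, M. Savery, A. Scott, and B. Tarbush, ``Game connectivity and adaptive dynamics,'' arXiv:2309.10609, 2023.

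\bibitem{jackson2007} M. O. Jackson and H. F. Sonnenschein, ``Overcoming incentive constraints by linking decisions,'' \emph{Econometrica}, vol. 75, no. 1, pp. 241--257, 2007.

\bibitem{groves1973} T. Groves, ``Incentives in teams,'' \emph{Econometrica}, vol. 41, no. 4, pp. 617--631, 1973.

\bibitem{green1979} J. R. Green and J.-J. Laffont, \emph{Incentives in Public Decision-Making}. North-Holland, 1979.

\bibitem{derrida1981} B. Derrida, ``Random-energy model: An exactly solvable model of disordered systems,'' \emph{Phys. Rev. B}, vol. 24, no. 5, pp. 2613--2626, 1981.

\bibitem{capetanakis1979} J. Capetanakis, ``Tree algorithms for packet broadcast channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 25, no. 5, pp. 505--515, 1979.

\bibitem{feller1971} W. Feller, \emph{An Introduction to Probability Theory and Its Applications}, vol. II, 2nd ed. Wiley, 1971.

\bibitem{russo2016} D. Russo and J. Zou, ``Controlling bias in adaptive data analysis using information theory,'' in \emph{Proc. AISTATS}, 2016.

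\end{thebibliography}

\end{document}
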